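\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\bF}{\mathfrak{f}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[A short proof of the MDP for kernel estimators in BMC]{A short proof of the moderate deviation principle for kernel density estimators in bifurcating Markov chains}
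\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bitseki Penda (2021) obtained by martingale methods a moderate deviation principle for the kernel estimator of the invariant density of a bifurcating Markov chain. We give a short proof based on the recursion satisfied by the log-Laplace transform. One induction shows that this transform hardly depends on the trait of the root, and its mean under the invariant law is then computed by a Taylor expansion. All ergodic rates are handled together, and the range of admissible speeds is enlarged. We also show that a condition on the transition kernel, used implicitly in the original proof, cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

A bifurcating Markov chain (BMC) describes how a trait is passed on in a population where every individual divides in two. The basic example is the autoregressive model of Cowan and Staudte \cite{CS} for cell lineages, and the general theory was built by Guyon \cite{Guyon} to detect aging in \emph{E.~coli}. Averages over the population are governed by the invariant law $\mu$ of the trait along a random lineage, so one wishes to estimate the density of $\mu$. Adaptive estimators were constructed by Bitseki Penda, Hoffmann and Olivier \cite{BHO}, and the asymptotic normality of the kernel estimator is due to Bitseki Penda and Delmas \cite{BD}. Moderate deviations were studied for fixed test functions in \cite{BDG,BG}, and for the kernel estimator by Bitseki Penda \cite{BP}. For independent data, see Gao \cite{Gao}.

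The purpose of this paper is to give a simple proof of the result of \cite{BP}. The original proof cuts the tree at an intermediate generation and applies Djellout's theorem on martingales \cite{Djellout}. This requires exponential bounds for two remainders and for the bracket, a fourth moment expansion with nine terms and a Chen--Ledoux condition, with up to three cases according to the ergodic rate. None of these steps is needed here. We compute the limit of the log-Laplace transform directly, and the only result we quote is the G\"artner--Ellis theorem.

The recursion we start from is classical for branching structures. For chains with finitely many states on regular trees, Peres and Roch \cite{PR} use it to bound exponential moments by induction on the depth, and it appears in the Cram\'er theorem of Ban, Lai and Wu \cite{BLW}. For BMCs, upper bounds on Laplace transforms are derived generation by generation in \cite{BDG,BHO,BP}. What we add is the observation that, on the scale of moderate deviations, the recursion stays close to the constant functions. It then gives the exact asymptotics, and not only an upper bound.

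\section{The model and the estimators}

\subsection{The binary tree}
For $n\in\N$, let $\G_n=\{0,1\}^n$ be the $n$-th generation, with $\G_0=\{\emptyset\}$. Let $\T_n=\G_0\cup\dots\cup\G_n$ and $\T=\bigcup_n\G_n$. The children of $u\in\T$ are $u0$ and $u1$. In particular, those of the root are $0$ and $1$. We write $|\A|$ for the cardinality of $\A\subset\T$.

\subsection{The transition kernels}
Let $S=\R^d$, and let $\cb_b(S)$ be the space of bounded Borel functions from $S$ to $\R$, with the supremum norm $\|\cdot\|_\infty$. Let $\nu$ be a probability measure on $S$ and $\cp$ a probability kernel from $S$ to $S^2$.

\begin{defi}[Bifurcating Markov chain, see \cite{Guyon}]
A process $X=(X_u,u\in\T)$ is a BMC with kernel $\cp$ and initial law $\nu$ if, for every $n\geq1$, the law of $(X_u,u\in\T_n)$ is
\[
\nu(dx_\emptyset)\prod_{u\in\T_{n-1}}\cp(x_u,dx_{u0},dx_{u1}).
\]
\end{defi}

Thus, given $(X_\emptyset,X_0,X_1)$, the two subtrees of the root carry independent BMCs started from $X_0$ and $X_1$. We write $\E_x$ and $\mathrm{Var}_x$ when $\nu=\delta_x$. For $f\in\cb_b(S)$, put
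\[
\cq f(x)=\tfrac12\,\E_x[f(X_0)+f(X_1)]
\quad\text{and}\quad
\cp(f\otimes f)(x)=\E_x[f(X_0)f(X_1)].
\]
The Markov kernel $\cq$ drives the trait along a random lineage.

\begin{hyp}\label{hyp:erg}
The kernel $\cq$ has an invariant probability measure $\mu$, and there are $M>0$ and $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:erg}
\|\cq^nf-\langle\mu,f\rangle\|_\infty\leq M\alpha^n\|f\|_\infty
\quad\text{for all $f\in\cb_b(S)$ and $n\in\N$.}
\end{equation}
\end{hyp}

Here $\langle\mu,f\rangle=\int f\,d\mu$. We write $\tilde f=f-\langle\mu,f\rangle$.

\subsection{The kernel estimator}
Fix $\gamma\in(0,1/d)$ and let $h_n=2^{-\gamma n}$ be the bandwidth. Given $K:S\to\R$, $x\in S$ and $\A_n\in\{\G_n,\T_n\}$, define
\[
\widehat\mu_{\A_n}(x)=|\A_n|^{-1}h_n^{-d/2}\sum_{u\in\A_n}f_n^x(X_u),
\quad\text{where}\quad
f_n^x(y)=h_n^{-d/2}K\Big(\frac{x-y}{h_n}\Big).
\]
The bias is controlled by the following standard conditions.

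\begin{hyp}\label{hyp:reg}
There are $s>0$ and $L<\infty$ such that, with $m=\lfloor s\rfloor$:
\begin{enumerate}
\item[(i)] The measure $\mu$ has a density, also written $\mu$, which is $m$ times differentiable in each coordinate direction $e_j$, and
\[
|\partial_j^m\mu(z+te_j)-\partial_j^m\mu(z)|\leq L|t|^{s-m}
\quad\text{for all $z\in S$, $t\in\R$, $1\leq j\leq d$.}
\]
\item[(ii)] The function $K$ is bounded, $\int_S(1+|y|^s)|K(y)|\,dy<\infty$, $\int_SK(y)\,dy=1$, and $\int_\R y_j^kK(y)\,dy_j=0$ for $1\leq k\leq m$ and $1\leq j\leq d$.
\end{enumerate}
\end{hyp}

The fluctuations are controlled by the next one.

\begin{hyp}\label{hyp:loc}
At the point $x$ under consideration, the sequences
\[
h_n^{-d/2}\|\cq f_n^x\|_\infty,\qquad
\|\cq((f_n^x)^2)\|_\infty,\qquad
h_n^{-d}\|\cp(f_n^x\otimes f_n^x)\|_\infty
\]
are bounded.
\end{hyp}

Since $\|f_n^x\|_1=h_n^{d/2}\|K\|_1$ and $\|f_n^x\|_2=\|K\|_2$, this holds at every $x$ when $\cp$ and $\cq$ have bounded densities. Its place in \cite{BP} is explained in Remark \ref{rem:compare}.

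\subsection{Moderate deviations}
Let $(b_n)$ be a positive sequence tending to infinity.

\begin{defi}[Moderate deviation principle, MDP]
Real random variables $Z_n$ satisfy the MDP with speed $b_n^2$ and rate function $I$ if, for every Borel set $B\subset\R$ with interior $\mathring B$ and closure $\bar B$,
\[
-\inf_{\mathring B}I\leq\liminf_{n\to\infty}\frac{\log\PP(Z_n\in B)}{b_n^2}
\leq\limsup_{n\to\infty}\frac{\log\PP(Z_n\in B)}{b_n^2}\leq-\inf_{\bar B}I.
\]
\end{defi}

Our rate functions have the form $y^2/(2v)$ with $v\geq0$. For $v=0$ this means $0$ at $y=0$ and $+\infty$ elsewhere. We shall assume that
\begin{equation}\label{eq:speed}
b_n\to\infty,\qquad
\frac{b_n^2}{2^nh_n^d}\to0,\qquad
b_n^2h_n^d(2\alpha^2)^n\to0.
\end{equation}

\begin{rem}\label{rem:speed}
Condition \eqref{eq:speed} is weaker than its counterpart in \cite{BP}. There one has $b_n\to\infty$, $n^3b_n^2/(2^nh_n^d)\to0$ and $2^{1-d\gamma}\alpha<1$, the last inequality being automatic for $\alpha\leq1/2$ and assumed otherwise. These imply \eqref{eq:speed}, because
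\begin{equation}\label{eq:identity}
b_n^2h_n^d(2\alpha^2)^n=\frac{b_n^2}{2^nh_n^d}\,\big(2^{1-d\gamma}\alpha\big)^{2n}.
\end{equation}
\end{rem}

Section \ref{sec:main} states the MDP for the estimator, and then the MDP for additive functionals on which it rests. The first is deduced from the second in Section \ref{sec:proof-est}, and the second is proved in Section \ref{sec:proof-add}. Section \ref{sec:appendix} contains the statement of the G\"artner--Ellis theorem and a counterexample.

\section{Main result}\label{sec:main}

\subsection{Moderate deviations of $\widehat\mu_{\A_n}$}

\begin{thm}\label{thm:est}
Let $X$ be a BMC, with arbitrary initial law, for which Assumptions \ref{hyp:erg} and \ref{hyp:reg} hold. Let $x$ be a continuity point of $\mu$ at which Assumption \ref{hyp:loc} holds. Suppose that $(b_n)$ satisfies \eqref{eq:speed} and that $2^nh_n^{2s+d}/b_n^2\to0$. Then, for $\A_n\in\{\G_n,\T_n\}$,
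\[
b_n^{-1}\sqrt{|\A_n|h_n^d}\,\big(\widehat\mu_{\A_n}(x)-\mu(x)\big)
\]
satisfies the MDP with speed $b_n^2$ and rate function $I(y)=y^2/(2\|K\|_2^2\,\mu(x))$.
\end{thm}

\begin{rem}\label{rem:compare}
This is \cite[Theorem 3.2]{BP}, with the larger range of speeds described in Remark \ref{rem:speed}. Assumption \ref{hyp:loc} is not listed in that statement, but it is used in its proof. Indeed, it is part of \cite[Assumption 3.8(i)]{BP} for the functions $f_n^x$, which \cite[Remark 3.9]{BP} presents as a consequence of the conditions on $K$ and $h_n$. It does not follow from them, and Example \ref{exa} shows that the theorem is false if this assumption is left out.
\end{rem}

\subsection{Moderate deviations of additive functionals}
For each $n\in\N$, let $\bF_n=(f_{\ell,n},0\leq\ell\leq n)$ be a family of functions in $\cb_b(S)$.

\begin{hyp}\label{hyp:f}
There is $c<\infty$ such that every $f=f_{\ell,n}$ satisfies
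\begin{equation}\label{eq:f}
\begin{aligned}
\|f\|_\infty&\leq c\,h_n^{-d/2},&\qquad \|\cq f\|_\infty&\leq c\,h_n^{d/2},\\
\|\cq(f^2)\|_\infty&\leq c,&\qquad \|\cp(f\otimes f)\|_\infty&\leq c\,h_n^d.
\end{aligned}
\end{equation}
Moreover, the limit $\sigma^2=\lim_{n\to\infty}\sum_{\ell=0}^n2^{-\ell}\langle\mu,f_{\ell,n}^2\rangle$ exists.
\end{hyp}

The associated additive functional is
\[
N_n(\bF_n)=2^{-n/2}\sum_{\ell=0}^n\ \sum_{u\in\G_{n-\ell}}\tilde f_{\ell,n}(X_u).
\]

\begin{thm}\label{thm:add}
Let $X$ be a BMC with arbitrary initial law. Under Assumptions \ref{hyp:erg} and \ref{hyp:f} and condition \eqref{eq:speed},
\begin{equation}\label{eq:laplace}
\lim_{n\to\infty}\frac1{b_n^2}\log\E\big[e^{tb_nN_n(\bF_n)}\big]=\frac{\sigma^2t^2}2
\quad\text{for all $t\in\R$.}
\end{equation}
Hence $b_n^{-1}N_n(\bF_n)$ satisfies the MDP with speed $b_n^2$ and rate function $I(y)=y^2/(2\sigma^2)$.
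\end{thm}

\begin{rem}
Assumption \ref{hyp:f} consists of parts (i) and (iii) of \cite[Assumption 3.8]{BP}. By Remark \ref{rem:speed}, Theorem \ref{thm:add} therefore contains \cite[Theorem 3.10]{BP} exactly as it is stated there.
\end{rem}

\begin{rem}
In \cite{BP} the ergodic rate restricts the bandwidth once $\alpha>1/2$, while in the central limit theorem of \cite{BD} this happens only for $\alpha>1/\sqrt2$. Condition \eqref{eq:speed} connects the two thresholds. By \eqref{eq:identity}, its third part follows from the second when $2\alpha\leq2^{d\gamma}$. If $b_n$ grows subexponentially, the third part holds as soon as $2\alpha^2<2^{d\gamma}$.
\end{rem}

\section{Proof of Theorem \ref{thm:est}}\label{sec:proof-est}

As in \cite{BP}, we separate the fluctuations from the bias. Put $f_{\ell,n}=(2^n/|\A_n|)^{1/2}f_n^x$ if $\G_{n-\ell}\subset\A_n$, and $f_{\ell,n}=0$ otherwise. Then
\begin{equation}\label{eq:decomp}
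\sqrt{|\A_n|h_n^d}\,\big(\widehat\mu_{\A_n}(x)-\mu(x)\big)=N_n(\bF_n)+\sqrt{|\A_n|h_n^d}\,B_n,
\end{equation}
where $B_n=\int_SK(y)\big(\mu(x-h_ny)-\mu(x)\big)\,dy$. The estimates below are the usual ones of density estimation, see \cite[Chapter 1]{Tsybakov}.

\subsection*{The bias}
Taylor's formula and Assumption \ref{hyp:reg}(i) give
\begin{equation}\label{eq:taylor}
\Big|\mu(z+te_j)-\mu(z)-\sum_{k=1}^m\frac{t^k}{k!}\,\partial_j^k\mu(z)\Big|\leq L|t|^s.
\end{equation}
We first note that $\mu$ is bounded. Integrate \eqref{eq:taylor} over $t\in[0,1]$ against a polynomial $w$ such that $\int_0^1t^kw(t)\,dt=\ind_{\{k=0\}}$ for $0\leq k\leq m$. This gives $\mu(z)\leq C+C\int_0^1\mu(z+te_j)\,dt$, with $C$ independent of $z$. Using this for $j=1,\dots,d$ in turn, we get $\mu(z)\leq C'+C'\int_{[0,1]^d}\mu(z+y)\,dy\leq2C'$.

Now write $\mu(x-h_ny)-\mu(x)=\sum_{j=1}^d\big(\mu(z_j-h_ny_je_j)-\mu(z_j)\big)$, where $z_j=x-h_n\sum_{i<j}y_ie_i$ does not depend on $y_j$. Integrate the $j$-th term against $K$, starting with the variable $y_j$. The polynomial in \eqref{eq:taylor} contributes nothing, by Assumption \ref{hyp:reg}(ii). Hence $|B_n|\leq dL\,h_n^s\int_S|y|^s|K(y)|\,dy$, and the last term of \eqref{eq:decomp} is $o(b_n)$.

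\subsection*{The fluctuations}
The bounds \eqref{eq:f} hold by Assumption \ref{hyp:loc} and because $K$ is bounded. As $\mu$ is bounded and continuous at $x$, dominated convergence gives
\[
\sum_{\ell=0}^n2^{-\ell}\langle\mu,f_{\ell,n}^2\rangle=\langle\mu,(f_n^x)^2\rangle
=\int_SK(y)^2\mu(x-h_ny)\,dy\longrightarrow\|K\|_2^2\,\mu(x).
\]
So \eqref{eq:laplace} holds with $\sigma^2=\|K\|_2^2\,\mu(x)$. This limit is unchanged when a deterministic $o(b_n)$ is added to $N_n(\bF_n)$. The theorem follows from \eqref{eq:decomp} and the G\"artner--Ellis theorem (Proposition \ref{prop:GE}). \qed

\section{Proof of Theorem \ref{thm:add}}\label{sec:proof-add}

We first consider a single division. For $g\in\cb_b(S)$ and $Z=g(X_0)+g(X_1)$, set
\[
\Gamma(g)(x)=\mathrm{Var}_x(Z)
\quad\text{and}\quad
R(g)(x)=\log\E_x[e^Z]-2\cq g(x).
\]
Neither function changes when a constant is added to $g$, and
\begin{equation}\label{eq:Gamma}
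\Gamma(g)=2\cq(g^2)+2\cp(g\otimes g)-4(\cq g)^2\leq4\cq(g^2).
\end{equation}
They are compared by the standard argument of exponential tilting.

\begin{lem}\label{lem:one}
For all $g\in\cb_b(S)$, we have $\frac12e^{-4\|g\|_\infty}\Gamma(g)\leq R(g)\leq\frac12e^{4\|g\|_\infty}\Gamma(g)$.
\end{lem}

\begin{proof}
Let $\varphi(r)=\log\E_x[e^{rZ}]$. Then $R(g)(x)=\varphi(1)-\varphi'(0)=\int_0^1(1-r)\varphi''(r)\,dr$. Here $\varphi''(r)$ is the variance of $Z$ under the probability with density $e^{rZ}/\E_x[e^{rZ}]$, and this density lies between $e^{-4\|g\|_\infty}$ and $e^{4\|g\|_\infty}$. The variance of $Z$ is the minimum over $a\in\R$ of the mean of $(Z-a)^2$. So $\varphi''(r)$ lies between $e^{-4\|g\|_\infty}\mathrm{Var}_x(Z)$ and $e^{4\|g\|_\infty}\mathrm{Var}_x(Z)$.
\end{proof}

We may assume that $\alpha>1/2$. Otherwise, replace $\alpha$ by $2^{d\gamma-1}\in(1/2,1)$. Then \eqref{eq:erg} remains true, and so does \eqref{eq:speed}, by \eqref{eq:identity}.

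Fix $t\neq0$, the case $t=0$ of \eqref{eq:laplace} being trivial. Dropping the index $n$, we write
\[
f_k=f_{k,n},\qquad
\varepsilon=h_n^{d/2},\qquad
\theta=tb_n2^{-n/2},\qquad
\tau=|\theta|\varepsilon,\qquad
\rho=2\alpha>1.
\]
The last two conditions in \eqref{eq:speed} then read
\begin{equation}\label{eq:small}
|\theta|/\varepsilon\to0\quad\text{and}\quad\tau\rho^n\to0.
\end{equation}

\subsection*{Step 1: the recursion}
For $0\leq\ell\leq n$, define the bounded functions
\[
\Lambda_\ell(x)=\log\E_x\Big[\exp\Big(\theta\sum_{k=0}^{\ell-1}\ \sum_{u\in\G_{\ell-k}}\tilde f_k(X_u)\Big)\Big]
\quad\text{and}\quad
g_\ell=\theta f_\ell+\tilde\Lambda_\ell.
\]
Conditioning on $X_\emptyset$ gives
\begin{equation}\label{eq:root}
\E\big[e^{tb_nN_n(\bF_n)}\big]=\big\langle\nu,e^{\theta\tilde f_n+\Lambda_n}\big\rangle
=e^{\langle\mu,\Lambda_n\rangle}\big\langle\nu,e^{\tilde g_n}\big\rangle.
\end{equation}
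For $\ell<n$, conditioning on $(X_0,X_1)$ gives
\[
\Lambda_{\ell+1}(x)=\log\E_x\Big[e^{(\theta\tilde f_\ell+\Lambda_\ell)(X_0)+(\theta\tilde f_\ell+\Lambda_\ell)(X_1)}\Big].
\]
Since $\theta\tilde f_\ell+\Lambda_\ell$ differs from $g_\ell$ by a constant, this means that $\Lambda_{\ell+1}=2\cq\Lambda_\ell+2\theta\cq\tilde f_\ell+R(g_\ell)$. Iterating from $\Lambda_0=0$, we obtain
\begin{equation}\label{eq:rec}
\Lambda_\ell=\sum_{k=0}^{\ell-1}(2\cq)^{\ell-1-k}\big(2\theta\cq\tilde f_k+R(g_k)\big),\qquad0\leq\ell\leq n.
\end{equation}

\subsection*{Step 2: the functions $\Lambda_\ell$ are almost constant}
Put
\[
\kappa=\frac{M(12c+1)}{\rho-1}\quad\text{and}\quad\eta=\frac{c|\theta|}{\varepsilon}+\kappa\tau\rho^n.
\]
The constant $\kappa$ does not depend on $n$, and $\eta\to0$ by \eqref{eq:small}. Take $n$ so large that $|\theta|\leq\varepsilon$, $\eta\leq1/8$ and $8\kappa^2\tau\rho^n\leq1$. We claim that
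\begin{equation}\label{eq:claim}
\|\tilde\Lambda_\ell\|_\infty\leq\kappa\tau\rho^\ell
\quad\text{and}\quad
\|g_\ell\|_\infty\leq\eta
\qquad\text{for $0\leq\ell\leq n$.}
\end{equation}
The second bound follows from the first and \eqref{eq:f}. The first is clear for $\ell=0$. Suppose that both hold for all $k<\ell$. As $e^{4\eta}\leq2$, Lemma \ref{lem:one}, \eqref{eq:Gamma} and \eqref{eq:f} give, for $k<\ell$,
\[
0\leq R(g_k)\leq4\cq(g_k^2)\leq8c\,\theta^2+8\|\tilde\Lambda_k\|_\infty^2\leq8c\tau+8\kappa^2\tau^2\rho^{2k}.
\]
Also $\|2\theta\cq\tilde f_k\|_\infty\leq4c\tau$, because $\cq\tilde f_k=\cq f_k-\langle\mu,\cq f_k\rangle$. Centre \eqref{eq:rec} and apply \eqref{eq:erg} to each term:
\[
\|\tilde\Lambda_\ell\|_\infty
\leq M\sum_{k=0}^{\ell-1}\rho^{\ell-1-k}\big(12c\tau+8\kappa^2\tau^2\rho^{2k}\big)
\leq\frac{M\tau\rho^\ell}{\rho-1}\big(12c+8\kappa^2\tau\rho^n\big)
\leq\kappa\tau\rho^\ell.
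\]
This proves \eqref{eq:claim}.

\subsection*{Step 3: the mean of $\Lambda_n$}
Integrate \eqref{eq:rec} against the invariant measure $\mu$, which removes the terms $\cq\tilde f_k$. By Lemma \ref{lem:one}, the bound $\|g_k\|_\infty\leq\eta$ and the identity $2^n\theta^2=t^2b_n^2$,
\begin{equation}\label{eq:mean}
\langle\mu,\Lambda_n\rangle=\sum_{k=0}^{n-1}2^{n-1-k}\langle\mu,R(g_k)\rangle
=\big(1+O(\eta)\big)\frac{t^2b_n^2}4\sum_{k=0}^{n-1}2^{-k}\big\langle\mu,\Gamma(f_k+\tilde\Lambda_k/\theta)\big\rangle.
\end{equation}
By \eqref{eq:Gamma} and Assumption \ref{hyp:f}, and since $2^{-n}\langle\mu,f_n^2\rangle\leq c2^{-n}$,
\[
\sum_{k=0}^{n-1}2^{-k}\langle\mu,\Gamma(f_k)\rangle
=2\sum_{k=0}^{n-1}2^{-k}\langle\mu,f_k^2\rangle+O(h_n^d)\longrightarrow2\sigma^2.
\]
By \eqref{eq:Gamma}, \eqref{eq:claim} and \eqref{eq:speed},
\[
\sum_{k=0}^{n-1}2^{-k}\langle\mu,\Gamma(\tilde\Lambda_k/\theta)\rangle
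\leq4\kappa^2h_n^d\sum_{k=0}^{n-1}(2\alpha^2)^k
=O\big(nh_n^d+h_n^d(2\alpha^2)^n\big)\longrightarrow0.
\]
The map $(\psi_k)_{k<n}\mapsto\sum_{k<n}2^{-k}\langle\mu,\Gamma(\psi_k)\rangle$ is a nonnegative quadratic form, so its square root satisfies the triangle inequality. The last sum in \eqref{eq:mean} therefore tends to $2\sigma^2$, and $b_n^{-2}\langle\mu,\Lambda_n\rangle\to\sigma^2t^2/2$.

Since $\|\tilde g_n\|_\infty\leq2\eta\to0$, the limit \eqref{eq:laplace} now follows from \eqref{eq:root}. Proposition \ref{prop:GE} gives the MDP. \qed

\section{Appendix}\label{sec:appendix}

We have used the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} on the real line, with speed $b_n^2$ and a quadratic limit.

\begin{prop}\label{prop:GE}
Let $(W_n)$ be real random variables, let $b_n\to\infty$ and let $v\geq0$. If $b_n^{-2}\log\E[e^{tb_nW_n}]\to vt^2/2$ for every $t\in\R$, then $W_n/b_n$ satisfies the MDP with speed $b_n^2$ and rate function $y^2/(2v)$.
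\end{prop}

The following example is not needed for the proofs. It justifies Remark \ref{rem:compare}.

\begin{exa}\label{exa}
Take $d=1$, $x=0$, $\gamma=s=1/2$, $b_n=n$ and $K=\frac12\ind_{[-1,1]}$, and let $\mu$ be the standard Gaussian density. Partition $\R\setminus\{0\}$ into $J_0=\{|y|>1\}$ and $J_k=\{h_k<|y|\leq h_{k-1}\}$, $k\geq1$. Whatever the trait $w$ of the parent, let the pair of children have density
\[
\cp(w,y,z)=\mu(y)\mu(z)\sum_{k\geq0}\frac{\ind_{J_k}(y)\ind_{J_k}(z)}{\langle\mu,\ind_{J_k}\rangle}.
\]
Both marginals equal $\mu$, so \eqref{eq:erg} holds with $M=2$ and $\alpha=1/2$. All the hypotheses listed in \cite[Theorem 3.2]{BP} are satisfied, as are those of Theorem \ref{thm:est} other than Assumption \ref{hyp:loc}.

The pairs of siblings are independent, and two siblings lie in the same set $J_k$. They are thus both inside or both outside $[-h_n,h_n]$. It follows that $2^nh_n\widehat\mu_{\G_n}(0)$ is binomial with parameters $2^{n-1}$ and $p_n=\int_{-h_n}^{h_n}\mu(y)\,dy=2h_n\mu(0)+O(h_n^3)$. Let $W_n=\sqrt{2^nh_n}\,(\widehat\mu_{\G_n}(0)-\mu(0))$ and $\lambda_n=tb_n/\sqrt{2^nh_n}$. Then $\E[W_n]\to0$ and $\lambda_n\to0$, so
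\begin{align*}
\log\E[e^{tb_nW_n}]
&=2^{n-1}\Big(\log\big(1+p_n(e^{\lambda_n}-1)\big)-p_n\lambda_n\Big)+tb_n\E[W_n]\\
&=\tfrac12\,\mu(0)\,t^2b_n^2+o(b_n^2).
\end{align*}
By Proposition \ref{prop:GE}, $W_n/b_n$ satisfies the MDP with variance $v=\mu(0)$. This is twice the value $\|K\|_2^2\,\mu(0)$.
\end{exa}

\end{document}
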